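# Codon optimization with prescribed usage: optimal linear formulations and tight time bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Codon optimization, Codon pair bias, Motif engineering, Extended formulations, Fine-grained complexity

**Abstract.** A synthetic gene is often required to use each codon a prescribed number of times while optimizing a local criterion, such as codon pair bias or motif content. For a protein of $n$ amino acids under the standard genetic code, dynamic programming solves this problem in $O(n^{42})$ time. We determine how far linear programming, or any other method, can improve on this in the worst case.

(*i*) Describing the convex hull of the feasible genes in codon pair variables can require $n^{42-o(1)}$ inequalities, whatever auxiliary variables are used. This bound is unconditional and matches dynamic programming.

(*ii*) For every fixed integer score table, the problem can be solved in $n^{41}\log^{O(1)}n$ time. Under the Strong Exponential Time Hypothesis, the exponent 41 is optimal for one fixed table of codon pairs.

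(*iii*) For every fixed integer table, a relaxation of linear size has an integrality gap bounded independently of $n$. A gene with exactly the prescribed usage, and with a score within a (large) additive constant of the optimum, can be found in near-linear time.

## 1. Introduction

Gene design leads to discrete optimization because most amino acids can be encoded by several codons. Some of the criteria that guide the choice are *local*: the fitness of a codon in the host, the bias of two adjacent codons, or the presence of a short motif. These are handled efficiently by dynamic programming (DP), see Condon and Thachuk (2012). Recent tools combine them with folding models (Fornace et al., 2026; Lin and Yu, 2026).

Other criteria are *global*, and the most basic one prescribes how often each codon is used. It is imposed when a gene should imitate the codon distribution of its host. It is also imposed in vaccine design by codon pair recoding, where the codons of a natural gene are only rearranged (Coleman et al., 2008; Mueller et al., 2010). The standard genetic code has 61 sense codons for 20 amino acids, so DP must then carry 41 counters. This gives the $O(n^{42})$ algorithm of Papamichail et al. (2018), and practitioners turn to heuristics or to branch-and-bound.

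Arbib et al. (2020) propose 0-1 linear programming as a replacement for DP. They obtain large speedups in motif engineering and partly explain them by polyhedral properties of their model. They suggest that the approach should extend to codon pairs and, in their Section 4.2, to a target codon distribution. Şen et al. (2020) develop models in this direction. The hardness result of Arbib et al., which concerns other extensions, uses an abstract digraph that is not derived from the genetic code. To our knowledge, no lower bound was known for the problem with prescribed usage, nor any worst-case improvement on $O(n^{42})$.

In this paper we determine the worst-case exponents of this problem. All results use the standard genetic code.

- **Exact formulations have exponent 42** (Theorem 3.5). In the worst case, every linear program that projects onto the convex hull of the feasible genes, written in codon pair variables, has $n^{42-o(1)}$ inequalities. The flow formulation of DP has $O(n^{42})$. No complexity assumption is needed.
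- **Exact algorithms have exponent 41, under the Strong Exponential Time Hypothesis (SETH)** (Theorems 4.5 and 5.3). Every fixed integer score table admits an $n^{41}\log^{O(1)}n$ algorithm. For one fixed table with entries $0$ and $-1$, SETH rules out time $O(n^{41-K-\varepsilon})$ even when an additive error $K\in\{0,\dots,39\}$ is allowed.
- **A large constant error brings the exponent down to 1** (Theorems 4.3 and 4.4). For every fixed integer table, a relaxation of size $O(n)$ is within an additive constant of the optimum. It can be solved and rounded in near-linear time with constant loss and exact usage.

Both lower bounds also hold for the motif model of Arbib et al., with prescribed usage and a fixed list of forbidden motifs of length 12.

The first result rests on a theorem about linear codes. Its proof uses the rectangle covering method of Yannakakis (1991). That DP yields linear formulations is classical (Martin et al., 1990). Fiorini and Pashkovich (2015) prove lower bounds within the class of flow formulations, and Faenza et al. (2022) study the limits of formulations based on treewidth. The closest result we know is due to Kwan et al. (2022), who construct polytopes of low dimension whose extension complexity is almost their number of vertices. We need such a bound for polytopes that can be specified by 41 counters, and it has to exceed the $O(n^{41})$ possible values of those counters by a factor of almost $n$.

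The time lower bound builds on the reduction to Subset Sum of Abboud et al. (2022), extended to vectors by Bringmann et al. (2026). What we add is its realization in the genetic code and its tolerance of errors. The rounding results use the measure-splitting ideas of Hobby and Rice (1965) and Stromquist and Woodall (1985), which Grandoni et al. (2014) applied to budgeted matchings.

Section 2 states the problem. Section 3 treats exact formulations. Section 4 studies the relaxation and derives both algorithms from it. Section 5 proves the time lower bound, and Section 6 concludes.

## 2. Basics of codon optimization with prescribed usage

### 2.1. Codon usage

A protein is a word $\pi=\pi_1\dots\pi_n$, $n\ge2$, over the 20 amino acids. We omit the stop signal. Let $C_a$ be the set of codons of amino acid $a$. Methionine (ATG) and Tryptophan (TGG) have one codon each. Nine amino acids have two codons, one has three, five have four, and three have six.

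Number the codons of $a$ as $a^0,\dots,a^{|C_a|-1}$. We call $a^0$ the *default* and the others *variants*. There are
$$d=61-20=41$$
variants, which we index by $1,\dots,d$.

An *encoding* of $\pi$ is a sequence $\sigma=c_1\dots c_n$ with $c_k\in C_{\pi_k}$. Its *usage* $u(\sigma)\in\mathbb Z^d$ counts the occurrences of each variant. Together with $\pi$, it determines all 61 codon counts. A vector $b$ is *admissible* if it is the usage of some encoding.

### 2.2. Local scores and motifs

A *table of range* $r\ge1$ is an integer function $\varphi$ of $r+1$ consecutive codons. The *score* of an encoding is
$$f(\sigma)=\sum_{k=1}^n\varphi(c_k,\dots,c_{k+r}),$$
where $c_k$ is a blank symbol for $k>n$. Put $W=\max\varphi-\min\varphi$.

At any fixed numerical precision, range 1 covers codon pair scores and logarithmic codon fitness. Range $r$ covers weighted counts of motifs of at most $3r+1$ bases, in any reading frame. The table is always fixed, and constants in $O(\cdot)$ may depend on it. The notation $\tilde O(\cdot)$ also hides powers of $\log n$.

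Encodings correspond to the source–sink paths of a layered network $\mathcal N(\pi)$ of size $O(n)$. The nodes of layer $k=1,\dots,n+1$ are the possible tuples $(c_k,\dots,c_{k+r-1})$. Each possible window $(c_k,\dots,c_{k+r})$ is an arc from layer $k$ to layer $k+1$, carrying its score and the usage of $c_k$. A source is joined to layer 1, and the only node of layer $n+1$ is the sink.

Conditions on codon pairs can be expressed by motifs that have no prescribed reading frame.

**Lemma 2.1.** *Insert the word Methionine–Tryptophan between every two consecutive amino acids of $\pi$. This gives a usage-preserving bijection of encodings, under which occurrences of a codon pair $(c,c')$ correspond exactly to occurrences of the motif $c\,\mathrm{ATGTGG}\,c'$.*

**Proof.** Two occurrences of ATGTGG cannot overlap, because A appears only as its first letter. Every substring of six bases meets an inserted copy. Hence the inserted copies are the only occurrences. □

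### 2.3. The problem

**Problem 2.2.**
**Given:** a protein $\pi$ and an admissible usage $b$.
**Find:** an encoding $\sigma$ with $u(\sigma)=b$ that maximizes $f(\sigma)$.

We denote the optimal value by $\mathrm{OPT}$. The constraint $u(\sigma)=b$ is the case of zero deviation in the distribution model of Arbib et al. (2020, Section 4.2).

## 3. Exact linear formulations

We use *codon variables* $x_k^c$, equal to 1 if $c_k=c$, and *pair variables* $z_k^{cc'}$, equal to 1 if $(c_k,c_{k+1})=(c,c')$.

Let $P(\pi,b)$ be the convex hull of the vectors $z$ of the encodings with usage $b$. This polytope does not depend on any score table. For a motif list $U$, let $P_U(\pi,b)$ be the convex hull of the vectors $x$ of the encodings with usage $b$ that contain no motif of $U$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations and auxiliary variables are free. Passing to a face or to an affine image does not increase extension complexity.

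### 3.1. Polytopes of intersecting codes

Let $p$ be a prime. A linear code $\mathcal C\subseteq\mathbb F_p^L$ is *intersecting* if no two nonzero codewords have disjoint supports.

Consider the $h\times L$ matrices whose rows belong to $\mathcal C$, and write $y_1,\dots,y_L\in\mathbb F_p^h$ for the columns. Represent such a matrix by the 0-1 vector whose coordinate $(t,a)$ indicates whether $y_t=a$. Let $P_h(\mathcal C)$ be the convex hull of these vectors. With $e=\dim\mathcal C$ and $N=p^h$, it has $N^e$ vertices.

**Theorem 3.1.** *Fix an intersecting code $\mathcal C\subseteq\mathbb F_p^L$ with $L\ge2$ and dimension $e\ge1$, and fix $\delta>0$. For all large $h$,*
$$\operatorname{xc}(P_h(\mathcal C))\ge N^{e(1-\delta)}.$$

We first construct a family of faces. Put $R=\lfloor e/\delta\rfloor+1$.

**Lemma 3.2.** *There are an integer $s$ and disjoint sets $B_w\subseteq\mathbb F_p^s$, one for each $w\in\mathbb F_p^e\setminus\{0\}$, such that:*

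i) *each $B_w$ meets every subspace of codimension at most $eR$;*

ii) *any $L$ or fewer distinct vectors of $\bigcup_wB_w$ are linearly independent.*

**Proof.** Draw $s^2$ independent uniform vectors for each $w$. Condition (i) fails with probability at most $p^e p^{seR}\exp(-s^2p^{-eR})$. A nontrivial linear relation among at most $L$ of the draws occurs with probability at most $(p^{e+1}s^2)^Lp^{-s}$. Both bounds tend to zero as $s$ grows. In the absence of such relations the draws are also distinct. □

Fix these sets, which do not depend on $h$, and an $e\times L$ generator matrix $G$ of $\mathcal C$. Identify the vertices of $P_h(\mathcal C)$ with the matrices $y\in\mathbb F_p^{h\times e}$, so that $y_t$ is column $t$ of $yG$. For a vertex $y$ and a matrix $\theta\in\mathbb F_p^{s\times h}$, define
$$F=\{vw^\top: w\neq0,\ v\in B_w\},\qquad \Phi(\theta,y)=\{y':\theta(y'-y)\in F\}.$$

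**Lemma 3.3.** *The set $\Phi(\theta,y)$ is the vertex set of a possibly empty face of $P_h(\mathcal C)$, and it does not contain $y$.*

**Proof.** Write $\hat w=w^\top G\in\mathcal C$. Define $\psi_t:\mathbb F_p^s\to\mathbb R$ by $\psi_t(0)=0$, by
$$\psi_t(\hat w_t v)=\frac1{|\operatorname{supp}\hat w|}\qquad(v\in B_w,\ \hat w_t\ne0),$$
and by $\psi_t=-L$ elsewhere. This is unambiguous by Lemma 3.2. For $X\in\mathbb F_p^{s\times e}$, let $X_t$ be column $t$ of $XG$. We claim that
$$\sum_{t=1}^L\psi_t(X_t)\le1,\quad\text{with equality if and only if }X\in F. \tag{1}$$

If some term equals $-L$, the sum is negative. Otherwise, group the nonzero columns according to their vector $v$. This gives $XG=\sum_v v\gamma_v$, where the $\gamma_v$ are nonzero row vectors with disjoint supports. For $v\in B_w$, the row $\gamma_v$ agrees with $\hat w$ on the support of $\gamma_v$.

At most $L$ vectors $v$ occur, so they are independent. Each $\gamma_v$ is therefore a linear combination of rows of $XG$ and belongs to $\mathcal C$. Since $\mathcal C$ is intersecting, at most one $v$ occurs. If one does, the codewords $\gamma_v$ and $\hat w-\gamma_v$ have disjoint supports, which forces $\gamma_v=\hat w$. Thus either $X=0$ and the sum is 0, or $X\in F$. Every $X\in F$ gives sum 1, which proves (1).

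Now substitute $X=\theta(y'-y)$. The left side of (1) becomes $\sum_t\psi_t(\theta y'_t-\theta y_t)$, a linear function of the 0-1 vector of $y'$. Finally, $0\notin F$. □

From now on $\theta$ is uniformly random. Say that a set $T$ of vertices *serves* $y$ if
$$y\in T\qquad\text{and}\qquad \Pr_\theta\,[\,T\cap\Phi(\theta,y)=\emptyset\,]\ge N^{-e}.$$

**Lemma 3.4.** *For large $h$, no set $T$ serves more than $N^{e\delta}$ vertices.*

**Proof.** Put $M=N^\delta$ and $\rho=(he+1)^{(p-1)se}$. Note that $M$ is exponential in $h$, while $\rho$ is polynomial. Suppose that $T$ serves more than $M^e$ vertices.

*Step 1: a well-spread subset.* Consider pairs $(\Lambda,S)$, where $\Lambda$ is a subspace of $\mathbb F_p^e$ and $S$ is a nonempty set of served vertices on which $y\lambda$ is constant for each $\lambda\in\Lambda$. Choose a pair that maximizes $|S|M^{\dim\Lambda}$.

The maximum exceeds $M^e$. Hence $\Lambda\ne\mathbb F_p^e$, since otherwise $|S|=1$. By maximality,
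$$\text{for }\lambda\notin\Lambda,\text{ each value of }y\lambda\text{ is taken by at most }|S|/M\text{ elements }y\in S. \tag{2}$$
Fix $w\ne0$ with $w^\top\lambda=0$ for all $\lambda\in\Lambda$.

*Step 2: most images of $S$ are almost invariant under a shift from $F$.* Let $\mu_\theta(Z)$ be the fraction of $y\in S$ with $\theta y=Z$. Let $\omega$ be a primitive complex $p$-th root of unity. The Fourier coefficients of $\mu_\theta$ are
$$g_\theta(X)=\frac1{|S|}\sum_{y\in S}\omega^{\operatorname{tr}(X^\top\theta y)},\qquad X\in\mathbb F_p^{s\times e}.$$
Call $X$ *large* if $|g_\theta(X)|\ge1/(3\rho)$. Call a sequence $X^1,X^2,\dots$ *free* if each $X^jw$ lies outside the span $V_{j-1}$ of the columns of $X^1,\dots,X^{j-1}$. Call $\theta$ *exceptional* if there is a free sequence of $R$ large matrices.

Fix a free sequence and an index $j$. Choose $v_0$ orthogonal to $V_{j-1}$ with $v_0^\top X^jw\ne0$. Then $\lambda=(X^j)^\top v_0$ is not in $\Lambda$.

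Replace $\theta$ by $\theta+v_0\ell^\top$, with $\ell$ uniform in $\mathbb F_p^h$. This preserves the distribution of $\theta$ and leaves $g_\theta(X^i)$ unchanged for $i<j$. It multiplies the term of $y$ in $g_\theta(X^j)$ by $\omega^{\ell^\top y\lambda}$. By (2), for every $\theta$,
$$\mathbb E_\ell\,|g_{\theta+v_0\ell^\top}(X^j)|^2\le\Pr_{y,y'\in S}[y\lambda=y'\lambda]\le 1/M.$$
By Markov's inequality, given that $X^1,\dots,X^{j-1}$ are large, $X^j$ is large with probability at most $9\rho^2/M$. A union bound over the sequences gives
$$\Pr[\theta\text{ is exceptional}]\le\left(9p^{se}\rho^2/M\right)^R<N^{-e} \tag{3}$$
for large $h$, because $\delta R>e$.

Suppose $\theta$ is not exceptional, and take a maximal free sequence of large matrices. Their columns span a space $V$ of dimension at most $eR$, which contains $Xw$ for every large $X$. By Lemma 3.2, some $v\in B_w$ is orthogonal to $V$. Then $\operatorname{tr}(X^\top vw^\top)=v^\top Xw=0$ for every large $X$. In the inversion formula
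$$\mu_\theta(Z)=p^{-se}\sum_Xg_\theta(X)\,\omega^{-\operatorname{tr}(X^\top Z)},$$
adding $vw^\top$ to $Z$ therefore changes only terms that are not large. Hence
$$|\mu_\theta(Z+vw^\top)-\mu_\theta(Z)|\le\frac2{3\rho}\qquad\text{for all }Z. \tag{4}$$

*Step 3: a heavy fibre.* Every $y\in S$ is served by $T$. By (3), we can choose a non-exceptional $\theta_y$ with $T\cap\Phi(\theta_y,y)=\emptyset$. We claim that
$$\mu_{\theta_y}(\theta_yy)\ge1/\rho\quad\text{for some }y\in S. \tag{5}$$

We use the standard linear independence argument of the polynomial method. If (5) fails, each set $K_y=\{y'\in S:\theta_yy'=\theta_yy\}$ has fewer than $|S|/\rho$ elements. We can then pick $y^1,\dots,y^{\rho+1}\in S$ with $y^j\notin K_{y^i}$ for $i<j$.

Let $q_i(y')$ be the product of $1-\zeta^{p-1}$ over the $se$ entries $\zeta$ of $\theta_{y^i}(y'-y^i)$. Then $q_i(y^i)=1$ and $q_i(y^j)=0$ for $j>i$, so these $\rho+1$ polynomials are linearly independent over $\mathbb F_p$. But they have degree at most $(p-1)se$ in $he$ variables, and such polynomials form a space of dimension at most $\rho$. This proves (5).

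For the vertex $y$ in (5), inequality (4) gives $\mu_{\theta_y}(\theta_yy+vw^\top)>0$ for some $v\in B_w$. So some $y'\in S\subseteq T$ lies in $\Phi(\theta_y,y)$, contrary to the choice of $\theta_y$. □

**Proof of Theorem 3.1.** Take a formulation with $m$ inequalities. We may assume $m\le N^e$. Fix a preimage of each vertex, and let $T_j$ be the set of vertices whose preimage satisfies inequality $j$ strictly.

The preimage of a nonempty face is obtained by turning some of the inequalities into equations. If a vertex $y$ lies outside the face, one of those inequalities is strict at its preimage. Thus some $T_j$ contains $y$ and misses the face. The same conclusion holds for the empty face, by applying this to a vertex other than $y$.

By Lemma 3.3, for all $y$ and $\theta$, some $T_j$ contains $y$ and misses $\Phi(\theta,y)$. For each $y$, some index $j$ works with probability at least $1/m\ge N^{-e}$. Every vertex is therefore served by some $T_j$, and Lemma 3.4 gives $m\ge N^{e-e\delta}$. □

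### 3.2. Embedding in the genetic code

**Theorem 3.5.** *Under the standard genetic code, the following hold.*

i) *For all $\pi$ and admissible $b$, $\operatorname{xc}(P(\pi,b))=O(n^{42})$. The same bound holds for $P_U(\pi,b)$, for each fixed finite list $U$.*

ii) *For every $\varepsilon>0$ and all large $n$, some instance with at most $n$ amino acids has $\operatorname{xc}(P(\pi,b))\ge n^{42-\varepsilon}$.*

iii) *Statement (ii) also holds for $P_U(\pi,b)$, for one fixed list $U$ of motifs of length 12.*

**Proof.** (i) Attach to each node of $\mathcal N(\pi)$ the usage accumulated so far, and require usage $b$ at the sink. For $P_U$, take $r$ large enough and delete the windows that contain a motif. The resulting acyclic network has $O(n\cdot n^{41})$ arcs, and its unit flow polytope projects onto the required hull.

(ii) *The code.* Let $L=2d+1$, and let $A$ be the $d\times L$ integer matrix with $A_{it}=t^{i-1}$. For a prime $p>L$, let $\mathcal C$ be its kernel modulo $p$. Any $d$ columns of $A$ are independent modulo $p$. So $\mathcal C$ has dimension $d+1=42$, and its nonzero words have more than $L/2$ nonzero entries. In particular, it is intersecting.

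Let $Q$ be the largest row sum of $A$, and put $\beta=2pQ$. For $y\in\{0,\dots,\beta-1\}^h$, let $\langle y\rangle$ be the integer with base-$\beta$ digits $y$. Denote the columns of $A$ by $A_1,\dots,A_L$, and let $A_{L+i}$ be the $i$-th unit vector, $i=1,\dots,d$.

*The protein.* A *cell* of type $t$ is a word that has, for each variant $i$, exactly $(A_t)_i$ positions *assigned* to $i$. These positions carry the amino acid of that variant. In an encoding, the cell is *on* if all its positions use their assigned variants, and *off* if all use defaults.

*Chain* $t$ consists of $\beta^h$ cells of type $t$. The protein $\pi$ consists of the $L+d$ chains, separated by Methionines. Set every coordinate of $b$ equal to $\langle(pQ,\dots,pQ)\rangle$.

*The face.* Let $\xi_k$ be the sum of $x_k^c$ over the variants $c$. Let $P'$ be the hull, in the variables $x$, of the encodings with usage $b$ that satisfy $\xi_k\ge\xi_{k+1}$ within each chain. It is a projection of a face of $P(\pi,b)$, obtained by setting some pair variables to zero.

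Consider the encodings in which the first $\eta_t$ cells of chain $t$ are on and the others are off, where
$$\eta_t=\langle y_t\rangle,\ \ y_t\in\{0,\dots,p-1\}^h\quad(t\le L),\qquad \eta_{L+i}=\langle p\,m_i\rangle,\ \ m_i\in\{0,\dots,Q\}^h .$$
Those with usage $b$ are the vertices of a face of $P'$. To obtain it, set $x_k^c=0$ for unassigned variants, set $\xi_k=0$ at the end of each chain, and set $\xi_k=\xi_{k+1}$ wherever a switch is not permitted within a chain.

Such an encoding has usage $\sum_t\eta_tA_t$. No carries occur in base $\beta$, because $Q(p-1)+pQ<\beta$. Its usage is therefore $b$ exactly when
$$\sum_{t=1}^LA_{it}y_t+p\,m_i=(pQ,\dots,pQ),\qquad i=1,\dots,d.$$
These equations can be solved for the $m_i$ exactly when $\sum_tA_{it}y_t\equiv0\pmod p$ for all $i$. In particular, $b$ is admissible.

The indicator of a given value of $\eta_t$ has the form $\xi_k-\xi_{k+1}$ or $1-\xi_k$. So the face maps affinely onto $P_h(\mathcal C)$, and Theorem 3.1 gives, for large $h$,
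$$\operatorname{xc}(P(\pi,b))\ge\operatorname{xc}(P')\ge p^{42h(1-\delta)}.$$

The protein has length $\Theta((2pQ)^h)$, and $Q$ does not depend on $p$. Choose $p$ large and $\delta$ small, so that $42(1-\delta)\log p/\log(2pQ)>42-\varepsilon$. Then take the largest $h$ for which the length is at most $n$.

(iii) Let $U$ contain the motifs $c\,\mathrm{ATGTGG}\,c'$ in which $c$ is a default other than ATG and $c'$ is a variant. Apply Lemma 2.1 to the protein above. Its length at most triples, and the resulting polytope $P_U$ is affinely isomorphic to $P'$. □

## 4. Features of the flow relaxation

A much smaller model routes one unit of flow through $\mathcal N(\pi)$ and imposes the usage on average. By path decomposition, its value is
$$\mathrm{LP}=\max\Big\{\sum_\sigma p_\sigma f(\sigma):\ \sum_\sigma p_\sigma u(\sigma)=b,\ \sum_\sigma p_\sigma=1,\ p\ge0\Big\}. \tag{6}$$
A basic optimal solution of (6) uses at most 42 encodings, which we call the *parents*. We repeat one if necessary, so that there are exactly 42.

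The dual of (6) is
$$\min\{\tau+\lambda\cdot b:\ \tau+\lambda\cdot u(\sigma)\ge f(\sigma)\text{ for all }\sigma\}. \tag{7}$$
It has 42 variables and coefficients of $O(\log n)$ bits. Separation is a longest path computation in $\mathcal N(\pi)$.

Given a separation oracle, the ellipsoid method finds an optimum, together with a basic optimal dual solution supported on oracle inequalities. The number of steps is polynomial in the dimension and the coefficient length (Grötschel et al., 1988, Theorem 6.4.9 and Lemma 6.5.15). Hence both (6) and (7) can be solved in $\tilde O(n)$ time.

### 4.1. Integrality gap

Let position $k$ occupy the real interval $[k-1,k)$. For parent $j$, define $g_j:[0,n)\to\mathbb R^{42}$ on this interval as the usage of its $k$-th codon, followed by the score of its $k$-th window.

A *blend* is a partition of $[0,n)$ into intervals $I$, each with a probability vector $p^I$ on the parents. Its *cuts* are the interior endpoints, and its *total* is $\sum_I\sum_jp_j^I\int_Ig_j$. An interval is *pure* if $p^I$ is a unit vector, and a *mosaic* is a blend whose intervals are all pure. The solution of (6) is a blend with one interval and total $(b,\mathrm{LP})$.

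We use the theorem of Hobby and Rice (1965): for an integrable $g:[0,n)\to\mathbb R^m$, there is a union $E$ of intervals, with at most $m$ interior endpoints, such that $\int_Eg=\frac12\int g$. Stromquist and Woodall (1985) reach other proportions by repeated halving. We organize the halvings along a tree of the kind used by Knuth and Yao (1976).

**Lemma 4.1.** *For any 42 integrable functions $g_j$ with values in $\mathbb R^{42}$, a blend with $q$ intervals has the same total as some mosaic with at most $q+304$ cuts.*

**Proof.** Let $c(v)$ be the least number of cuts of a mosaic with total $v$. Given two mosaics with totals $v$ and $v'$, apply the Hobby–Rice theorem to the difference of their integrands, and exchange the mosaics on $E$. Both results have total $(v+v')/2$. Together they inherit each old cut at most once, and each gains at most 42 cuts. Hence
$$c\Big(\frac{v+v'}2\Big)\le\frac{c(v)+c(v')}2+42. \tag{8}$$

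Take an infinite binary tree with $\min\{2^t,41\}$ internal nodes at depth $t$, each having two children. Give every node at depth $t$ the weight $2^{-t}$.

For a probability vector $p$, label the leaves by parents, level by level, so that the total weight labelled $j$ never exceeds $p_j$. This is always possible. When a leaf at depth $t$ is to be labelled, there are 41 internal nodes at that depth, so at least $42\cdot2^{-t}$ of the probability is unused. Some parent therefore has at least $2^{-t}$ left. The unused probability tends to zero, so the weight labelled $j$ tends to $p_j$.

Do this for each $p^I$, using the same tree. Every leaf then specifies a mosaic with at most $q-1$ cuts. Truncate the tree at some depth, and assign the first parent to the new leaves. Applying (8) from the leaves up shows that the weighted average of their totals is the total of a mosaic with at most
$$q-1+42\sum_{t\ge0}\min\{1,41\cdot2^{-t}\}=q-1+42\Big(6+\frac{41}{32}\Big)<q+305$$
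cuts. As the depth grows, these averages converge to the total of the blend. The totals of mosaics with at most $q+304$ cuts form a compact set, and the lemma follows. □

**Lemma 4.2.** *Suppose a blend has total $(b,F)$ and $\kappa$ cuts, and each of its impure intervals is a single position. Then an encoding with usage $b$ and score at least $F-\kappa(r+1)W$ can be found in $\tilde O(n)$ time.*

**Proof.** Each position that lies inside a pure interval receives the codon of that interval's parent. For each of the 61 codons, the fractional count in the blend equals the prescribed count. So the count still missing is a nonnegative integer. For each amino acid, these integers add up to the number of its unfilled positions. Fill those positions accordingly.

If $[k-1,k+r)\cap[0,n)$ contains no cut, it lies inside a pure interval, and window $k$ has the same score as in the blend. Each cut belongs to at most $r+1$ of these sets, and each affected window loses at most $W$. □

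**Theorem 4.3.** *For every table of range $r$, every protein and every admissible usage,*
$$0\le\mathrm{LP}-\mathrm{OPT}\le\Delta:=305\,(r+1)W.$$

**Proof.** The first inequality holds because (6) is a relaxation. For the second, apply Lemma 4.1 with $q=1$ to the solution of (6), and then Lemma 4.2. □

### 4.2. Rounding in near-linear time

Lemma 4.1 does not say how to find the cuts. One can repeatedly bisect the impure intervals and pass to a basic solution, in the spirit of Alon and Graur (2021), but this produces $O(\log n)$ cuts. We obtain a constant number by using Lemma 4.1 on a constant number of scales.

**Theorem 4.4.** *For every fixed table, an encoding with usage exactly $b$ and score at least $\mathrm{OPT}-2\cdot346^2(r+1)W$ can be found in $\tilde O(n)$ time.*

**Proof.** Put $C=346$ and $R=\lceil n^{1/C}\rceil$. After round $i$ we maintain a blend with integer cuts, total $(b,\mathrm{LP})$, and at most 42 impure intervals, each of length at most $R^{C-i}$. The solution of (6) satisfies this for $i=0$.

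In round $i$, divide each impure interval into at most $R$ blocks of integer length at most $R^{C-i}$. Place all these blocks side by side, and replace each $g_j$ by its average on each block. This does not change their total. By Lemma 4.1, the averaged functions attain this total on a mosaic with at most $42+304=C$ cuts.

Give each block the probability vector that lists the fractions of its length occupied by the parents in this mosaic. The resulting blend has the required total for the original functions $g_j$. Mark the blocks that contain a cut. We have shown that there is a solution of the following form:

- at most $C$ marked blocks carry arbitrary probability vectors;
- each maximal stretch of unmarked blocks carries a single parent.

There are $O(R^C)=O(n)$ choices of the marked blocks and of the parents of the stretches. For each choice, the probability vectors are the solutions of a linear system of constant size. Its coefficients have $O(\log n)$ bits and are read from prefix sums. We try all choices and take a basic solution of a feasible system.

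The system has 42 equations for the total and one equation for each marked block. Every marked block has a nonzero variable, so at most 42 of them have more than one. The invariant is thus restored, and at most $2C$ cuts have been added.

After $C$ rounds the impure intervals are single positions, and there are at most $2C^2$ cuts. Lemma 4.2 completes the proof. □

### 4.3. An exact algorithm

The bounded gap also speeds up exact optimization, because it allows $(\max,+)$ convolution to be replaced by ordinary convolution. Bringmann and Cassis (2023) exploit near-convexity in a similar way for Knapsack.

**Theorem 4.5.** *For every fixed table, Problem 2.2 can be solved in $\tilde O(n^{41})$ time.*

**Proof.** Let $(\tau,\lambda)$ be optimal in (7). Define the *length* of a path in $\mathcal N(\pi)$ as its score minus the inner product of $\lambda$ with its usage. Call a path *good* if its length is within $\Delta$ of the longest path with the same ends. Subpaths of good paths are good. The longest source–sink path has length $\tau=\mathrm{LP}-\lambda\cdot b$, so by Theorem 4.3 every optimal encoding is a good path.

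Halve the sequence of layers recursively. For each resulting interval, and for nodes $s,t$ in its first and last layer, we compute the longest $s$–$t$ length and the set $S_{st}$ of pairs (usage, score) of good $s$–$t$ paths. There are $O(1)$ pairs $s,t$ per interval. The set $S_{st}$ is obtained from the sumsets $S_{sv}+S_{vt}$, with $v$ in the middle layer, by discarding the elements whose length is too small.

The lengths of the elements of one such sumset lie in a known interval of width $2\Delta$. Each score is therefore determined by the usage and by its own residue modulo $2\Delta+1$. For an interval of $\ell$ layers, the sumset can thus be computed by one fast convolution on $O(\ell^{41})$ points. Summing over the recursion gives $\tilde O(n^{41})$ time.

At the top level, choose the best element with usage $b$. A path attaining it is recovered recursively, within the same time bound, by scanning $S_{sv}$ and looking up the complementary element in $S_{vt}$. □

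## 5. Complexity results

SETH (Impagliazzo and Paturi, 2001) states that there is no $\varepsilon>0$ such that, for every $s$, satisfiability of $s$-CNF formulas with $m$ variables can be decided in time $O(2^{(1-\varepsilon)m})$. Throughout this section we fix an integer $K$ with $0\le K\le39$.

### 5.1. A table of codon pairs

Let $a_1,\dots,a_9$ be the amino acids with two codons. The following ordered pairs are *conflicts*:

- $(a_i^x,a_j^y)$ with $x\ne y$, for all $i,j$;
- $(a_j^x,a^y)$ and $(a^y,a_j^x)$ with $|C_a|\ge3$, unless $(x,y)=(0,0)$ or $(x,y)=(1,j)$.

Let $\varphi_0$ be $-1$ on conflicts and $0$ elsewhere.

To each variant we associate a word, called its *brick*. The brick of $a_j^1$ is $a_j$. The brick of $a^j$ with $|C_a|\ge3$ is $a_j\,a\,a_j$. A brick has exactly two encodings without conflicts. It is *off* if it uses defaults, and *on* if it reads $a_j^1$ or $a_j^1a^ja_j^1$, respectively. Bricks begin and end with two-codon amino acids, so a concatenation of bricks without conflicts is entirely on or entirely off.

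We change coordinates in usage space. Let $\tilde u$ be obtained from $u$ by subtracting, from the count of each $a_j^1$, twice the total count of the variants $a^j$ with $|C_a|\ge3$. This map is unimodular. An off brick contributes zero to $\tilde u$, and an on brick of variant $i$ contributes the $i$-th unit vector. Any encoding of a brick contributes at most 2 in absolute value to each coordinate.

Given *items* $v^1,\dots,v^J\in\mathbb Z_{>0}^d$ and an integer target $\beta$ with $0\le\beta\le\sum_\nu v^\nu$, we build an instance as follows. The word of item $\nu$ consists of $d$ *runs*, where run $i$ has $(2K+1)v_i^\nu$ bricks of variant $i$. The protein consists of these words, separated by Methionines. The prescribed usage is $\tilde u=(2K+1)\beta$. It is admissible, since it can be met by switching on individual bricks.

**Lemma 5.1.** *If some subset of the items sums to $\beta$, then $\mathrm{OPT}=0$. Conversely, suppose $\mathrm{OPT}\ge-K$. Then there are a set $I$ of at least $d-K$ coordinates and vectors $z^i\in\{0,1\}^J$, $i\in I$, such that $\sum_\nu v_i^\nu z_\nu^i=\beta_i$. Moreover, the $z^i$ all agree outside one set of at most $K$ items.*

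**Proof.** For the first claim, switch on the words of the subset and switch off the others.

For the second, take an encoding with the prescribed usage and at most $K$ conflicts. Let $I$ be the set of $i$ such that no run of variant $i$ contains a conflict. Then $|I|\ge d-K$. For $i\in I$, let $z_\nu^i$ indicate whether run $i$ of item $\nu$ is on. These values agree on every item whose word has no conflict.

Bricks of other variants contribute to $\tilde u_i$ only if they contain a conflict. Therefore $(2K+1)\,|\sum_\nu v_i^\nu z_\nu^i-\beta_i|\le2K$, and the difference is zero. □

### 5.2. The reduction

We need a standard way of packing several equations into one.

**Lemma 5.2.** *Let $q$ and $T$ be constants. Consider integer linear equations $\ell_t(z)=\gamma_t$, $t=1,\dots,T$, with coefficients of absolute value at most $M_t$ and with $|\gamma_t|\le qM_t$, where the $M_t$ are positive integers. Suppose the equations imply $\sum_\nu z_\nu=q$. Then, on $\{0,1\}^J$, they are equivalent to one equation with positive integer coefficients of size $O(\prod_tM_t)$.*

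**Proof.** Put $R_1=1$ and $R_{t+1}=(2qM_t+1)R_t$. Let $M=\sum_tR_tM_t$, and take the equation
$$(2q+2)M\Big(\sum_\nu z_\nu-q\Big)+\sum_tR_t\big(\ell_t(z)-\gamma_t\big)=0.$$
Its coefficients are positive and have the stated size, and it follows from the system.

Conversely, let $z$ satisfy it, and write $\sum_\nu z_\nu=q+x$. The second sum has absolute value at most $(2q+|x|)M$, which forces $x=0$. Then $|\ell_t(z)-\gamma_t|\le2qM_t$ for all $t$. The first nonzero residual would be divisible by $2qM_t+1$, so all residuals vanish. □

**Theorem 5.3.** *Assume SETH. For the table $\varphi_0$, every integer $0\le K\le39$ and every $\varepsilon>0$, no algorithm distinguishes $\mathrm{OPT}=0$ from $\mathrm{OPT}<-K$ in time $O(n^{41-K-\varepsilon})$. The same holds when the score is minus the number of occurrences of motifs from one fixed list of motifs of length 12.*

**Proof.** By Lemma 2.1 it suffices to treat $\varphi_0$. We may assume $\varepsilon<1$. Put $e=d-K\ge2$, and take an $s$-CNF formula with $m$ variables. Let $h\ge s$ be a constant, to be chosen later. Adding dummy variables if needed, split the variables into $eh$ blocks of equal size. An assignment of a block is an integer in $[0,D)$, where $D=2^{\lceil m/(eh)\rceil}$.

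*Items.* The items are divided into groups of two kinds.

- Each block $j$ has a group, with one item for every $y\in[0,D)$.
- Each set $S$ of $s$ blocks has a group, with one item for every assignment $\alpha\in[0,D)^S$ that satisfies all clauses whose variables lie in $S$.

There are $q=O(1)$ groups and $J=O(D^s)$ items. Each block lies in $g=\binom{eh-1}{s-1}$ sets $S$.

Define a linear form $\rho_j(z)$ by giving coefficient $\alpha_j$ to each item $\alpha$ of a group $S\ni j$, and coefficient $-gy$ to each item $y$ of group $j$. Define $\rho'_j(z)$ likewise, with coefficients $\alpha_j^2$ and $-gy^2$. If $z$ selects one item $\alpha^S$ or $y_j$ from every group, then
$$\sum_j\sum_{S\ni j}(\alpha_j^S-y_j)^2=\sum_j\rho'_j(z)-2\sum_jy_j\rho_j(z). \tag{9}$$

*Equations.* Index the blocks by pairs $(t,l)$ with $1\le t\le e$ and $1\le l\le h$. We try all integer vectors $\gamma\in\mathbb Z^K$ with $0\le\gamma_t\le qJ^t$. For each $\gamma$ and each $i=1,\dots,d$, let $E_i$ be the system
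$$z\text{ selects exactly one item from each group},\qquad\sum_j\rho'_j(z)=0, \tag{10}$$
$$\sum_{t=1}^e i^{\,t-1}\rho_{(t,l)}(z)=0\qquad(l=1,\dots,h), \tag{11}$$
$$\sum_{\nu=1}^J\nu^{\,t}z_\nu=\gamma_t\qquad(t=1,\dots,K). \tag{12}$$
Lemma 5.2 turns $E_i$ into one equation $\sum_\nu v_i^\nu z_\nu=\beta_i$, with coefficients $O(D^{h+2+sK^2})$. We discard $\gamma$ unless $0\le\beta\le\sum_\nu v^\nu$. Otherwise we build the instance of Section 5.1.

*Correctness.* A satisfying assignment gives a vector $z$ that satisfies all the systems $E_i$ for some $\gamma$. That instance has $\mathrm{OPT}=0$.

Conversely, suppose some instance has $\mathrm{OPT}\ge-K$. By Lemma 5.1 there are solutions $z^i$ of $E_i$ for at least $e$ indices $i$, and any two of them differ in at most $K$ items. By (12) and the nonsingularity of Vandermonde matrices, they are all equal to one vector $z$.

For each $l$, the left side of (11) is now a polynomial in $i$ of degree less than $e$ with at least $e$ roots. So all $\rho_j(z)$ vanish. By (9) and (10), $\alpha_j^S=y_j$ whenever $j\in S$. Every clause lies within some set $S$, so the assignment $(y_j)$ satisfies the formula. Hence, for an unsatisfiable formula, every instance has $\mathrm{OPT}<-K$.

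*Running time.* Put $c=2+s(K^2+1)$, which does not depend on $h$. There are $O(D^c)$ instances, each of length $O(D^{h+c})$ and constructible in near-linear time. With $h\ge84c/\varepsilon$, the supposed algorithm decides the formula in time
$$O\big(D^{c+(h+c)(e-\varepsilon)}\big)\le O\big(D^{eh-\varepsilon h/2}\big)\le O\big(2^{(1-\varepsilon/82)m}\big).$$
The saving in the exponent does not depend on $s$, which contradicts SETH. □

For $K=0$, this matches Theorem 4.5. In the motif version, it applies to merely deciding whether the codons of a given gene can be rearranged, keeping the protein, so as to avoid a fixed list of motifs.

## 6. Conclusion

Prescribing codon usage changes the comparison between linear and dynamic programming. In the worst case, no exact linear description of the feasible genes in pair variables is polynomially smaller than the $O(n^{42})$ network of DP. For a fixed score table one factor of $n$ can be saved in running time, and under SETH this is all that can be saved in general. The flow relaxation of linear size nevertheless misses the optimum by only a constant, so its error per codon is $O(1/n)$ for every protein.

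These statements are asymptotic. The hard proteins are artificial, and so are the table and the motif lists used in the lower bounds. Theorem 3.5 concerns formulations that are exact for all linear objectives, including position-dependent ones, and it does not prevent a compact 0-1 model from working well on natural genes. The constants in Theorem 4.4 are far too large for direct use.

Two questions remain open. One is the time exponent for experimentally measured codon pair tables. The other is the smallest additive error attainable in near-linear time. For the table $\varphi_0$, our results show that this error is finite and, under SETH, at least 40.
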